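# TaperSpec: Sharp Limits on Prompt Adaptivity in Self-Speculative Decoding under Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

SP²EC (Huang et al., 2026) learns a draft model for each prompt and reports throughput gains of up to 11%. We determine how large the gain from adapting to the prompt can be. Under that paper's assumptions and with the draft length fixed at $L$, the largest possible gain over the best prompt-independent mixture of drafters is exactly the factor $2\sqrt{L+1}/(1+\sqrt{L+1})$. This is 38.2% at $L=4$.

We then let the draft length vary up to $L$. Here we assume independent acceptances, diminishing returns at every length, drafters of every size, and constant verification time. Serving $B$ known prompts with one shared policy costs a worst-case factor of $B$ if each round uses a single drafter. It costs exactly $\sqrt B$ if the drafter may change within a round. Both worst cases are approached as $L\to\infty$. With no knowledge of the prompts, the optimal factor is $\sqrt{(\ln L)/\pi}+O(1)$. It is attained by one fixed schedule with drafter sizes proportional to $1,\frac13,\frac15,\dots$.

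## 1 Introduction

Self-speculative decoding builds drafters of many sizes from one target model. Larger drafters are accepted more often but run more slowly, and the best size depends on the prompt. Huang et al. (2026) model this trade-off by diminishing returns in acceptance and an affine time cost. Their algorithm SP²EC has logarithmic wall-time regret, so on long outputs it approaches an oracle that knows the best drafter for the prompt. Their Appendix B proposes adapting the draft length as well.

A smaller regret can only bring an algorithm closer to this oracle. The room for improvement is therefore set by the oracle's own advantage. We ask: *how much faster can a decoder that knows the prompt be than one that treats all prompts alike?*

We give three answers.

- **A ceiling at fixed draft length.** In the model of Huang et al., a mixture of two adjacent arms, computed from the costs and $L$ alone, is within $2\sqrt{L+1}/(1+\sqrt{L+1})$ of the oracle. Two prompts show that this constant is exact (Theorem 3.1).
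- **A Euclidean law for sharing.** In the token-level model of Section 3.2, one policy can give each of $B$ known prompts a fraction $\varphi_i$ of its optimal speed whenever $\sum_i\varphi_i^2\le1$. No larger region holds for all prompts and all $L$. With one drafter per round, the corresponding region is $\sum_i\varphi_i\le1$ (Theorem 4.1).
- **An optimal universal schedule.** In the same model, a fixed harmonic schedule is within $\sqrt{(\ln L)/\pi}+O(1)$ of the oracle on every prompt, and a matching lower bound holds for all prompt-independent policies (Theorem 4.2). The best fixed pair of drafter and length loses $\Theta(L^{1/3})$, and the best mixture of such pairs loses $\Theta(\ln L)$ (Proposition 4.3).

**Related Works.** Online drafter selection is studied by Hou et al. (2025), Kim et al. (2026), Liu et al. (2026) and Huang et al. (2026), who bound regret against a per-prompt optimum. Bozorgkhoo and Molybog (2026) optimize drafter size and draft length for a fitted acceptance law. Gandhi and Kozyrakis (2026) show that speculation in a batch can slow individual requests. We know of no earlier sharp bound on the gap between per-prompt and prompt-independent choices of drafter size.

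The closest construction is the *horizontal cascade* of Chen et al. (2024), which uses smaller drafters at later positions. That idea and its speed formula are theirs. They use it to speed up a given acceptance profile, whereas we use it to cover many profiles at once.

Our logarithmic bound for mixtures follows the pattern of universal restarts (Luby et al., 1993). The gain over mixtures is analogous to that of superposition over time-sharing (Cover, 1972). Lemma B.4 adapts the classical Cauchy–Schwarz proof of the Hardy–Knopp inequality for harmonic means (Knopp, 1928).

## 2 Preliminaries

**Speculative decoding** proceeds in rounds (Leviathan et al., 2023). A drafter proposes several tokens, and the target verifies them in one pass. The round outputs the accepted prefix and one further token.

**The single-peak model** of Huang et al. has $K$ arms and a fixed draft length $L$. Under their Assumptions 3.1–3.3, the round costs $c_1<\dots<c_K$ are known and equally spaced. Whatever the history, arm $k$ outputs $\mu_k\in[1,L+1]$ tokens in expectation. The sequence $(\mu_k)$ depends on the prompt and is nondecreasing and concave.

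**Speed and slowdown.** A *policy* $\xi$ is a distribution over configurations, sampled afresh in each round. Its speed on a prompt is
$$\nu(\xi)=\frac{\mathbb E_\xi[\text{tokens per round}]}{\mathbb E_\xi[\text{time per round}]}.$$
This is an average of the speeds of the configurations, with weights that do not depend on the prompt. Let $\nu^*$ be the largest speed of a configuration. The *slowdown* of $\xi$ is $\nu^*/\nu(\xi)$.

As in Huang et al., we count all tokens of the final round and assume that the number of rounds has finite mean. By optional stopping, the expected wall time of $\xi$ is the expected output length divided by $\nu(\xi)$. Any rule that selects configurations from past rounds needs at least that length divided by $\nu^*$ (see their Lemma 3.4). Hence the slowdown of $\xi$ bounds the gain of every learning algorithm over $\xi$.

A *workload* is a measure $\omega$ that assigns numbers of output tokens to prompts. Its total wall time is $\int d\omega/\nu(\xi)$ under $\xi$ and $\int d\omega/\nu^*$ under the oracle. The ratio of these times is a weighted average of slowdowns.

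## 3 Formulation of the Value of Prompt Adaptivity

### 3.1 A Ceiling at Fixed Draft Length

**Theorem 3.1.** *Consider the single-peak model, and let $q=\sqrt{L+1}$ and $\rho_L=2q/(q+1)$.*

*(a) The mixture of adjacent arms with mean cost $\min\{\rho_Lc_1,c_K\}$ has slowdown at most $\rho_L$ on every prompt.*

*(b) For every $K\ge2$, there are costs and a two-prompt workload on which every policy takes at least $\rho_L$ times the oracle's total wall time.*

All proofs are in the appendices. The experiments of Huang et al. use $L=4$, where $\rho_4=(5-\sqrt5)/2<1.382$. Under their assumptions, no arm-selection rule gains more than 38.2% over the mixture in (a).

### 3.2 Diminishing Returns at Every Draft Length

We now let the length vary, and we let the drafter change within a round. A *schedule* is a sequence $\mathbf s=(s_1,\dots,s_\ell)\in[0,1]^\ell$ with $0\le\ell\le L$, chosen before the round. Position $j$ is drafted by the model of size $s_j$. A schedule is *uniform* if all its entries are equal. Uniform schedules are the configurations of the joint adaptation proposed by Huang et al.

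**Assumption 3.2 (Token-Level Model).** Verification takes time $1$, and the drafter of size $s$ takes time $s$ per token. A prompt is a continuous function $\alpha:[0,1]\to[0,1)$. Given the past and the acceptance of all earlier positions, position $j$ is accepted with probability $\alpha(s_j)$.

This is the model of Leviathan et al. (2023) and Chen et al. (2024), with a drafter of every size. Define
$$A_j=\prod_{i\le j}\alpha(s_i),\qquad \mu(\mathbf s)=\sum_{j=0}^{\ell}A_j,\qquad x(\mathbf s)=\sum_{j=1}^{\ell}s_j,$$
with $A_0=1$. Then $\nu(\xi)=\mathbb E\mu/(1+\mathbb Ex)$. From now on, $\nu^*$ is the maximum speed over all schedules and $\nu^{\mathrm u}$ is the maximum over uniform ones. Thus $1\le\nu^{\mathrm u}\le\nu^*\le L+1$.

**Assumption 3.3 (Diminishing Returns).** For every integer $\ell\ge1$, the function $s\mapsto\sum_{j=0}^{\ell}\alpha(s)^j$ is nondecreasing and concave.

This is the diminishing-returns assumption of Huang et al., imposed at all draft lengths.

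**Lemma 3.4.** *Assumption 3.3 holds if and only if the odds $r=\alpha/(1-\alpha)$ are nondecreasing and concave.*

Our hard instances are the *linear prompts* $r(s)=as$, for $a>0$. We write their speeds as $\nu_a$.

## 4 The TaperSpec Algorithm

### 4.1 One Policy for Several Prompts

Suppose that one policy must serve $B$ known prompts, and that prompt $i$ should receive a fraction $\varphi_i$ of its optimal speed $\nu_i^*$. Alternating between the optimal schedules spends a share $\varphi_i$ of the time on prompt $i$. TaperSpec instead shrinks each schedule in both length and drafter size, and then overlays the results. Shrinking by $\theta$ keeps at least a fraction $\theta$ of the expected output at a fraction $\theta^2$ of the drafting time.

> **Algorithm 1: TaperSpec (one round)**
>
> **Inputs:** fractions $\varphi_i>0$ and optimal schedules $\mathbf s^1,\dots,\mathbf s^B$, with $x_i=x(\mathbf s^i)$.
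>
> 1. Set $T=\min\{2,\min_i(1+x_i)/\varphi_i\}$ and $\theta_i=\varphi_iT/(1+x_i)$.
> 2. For each $i$, keep each entry of $\mathbf s^i$ independently with probability $\theta_i$. Close the gaps and multiply the kept entries by $\theta_i$.
> 3. **Return** the coordinatewise maximum of these $B$ sequences, padded with zeros to the length of the longest.

**Theorem 4.1.** *Under Assumptions 3.2 and 3.3, the following hold for every $B\ge1$.*

*(a) For every $L$, any $B$ prompts and any positive $\varphi_i$ with $\sum_i\varphi_i^2\le1$, TaperSpec achieves $\nu_i\ge\varphi_i\nu_i^*$ for all $i$.*

*(b) For every $\varepsilon>0$ there are $B$ linear prompts such that, for all sufficiently large $L$, every policy satisfies*
$$\Big(\sum_i\big(\nu_i(\xi)/\nu_i^*\big)^2\Big)^{1/2}\le1+\varepsilon .$$

*(c) If $\sum_i\varphi_i\le1$, some policy on uniform schedules achieves $\nu_i\ge\varphi_i\nu_i^{\mathrm u}$ for all $i$. On the instances in (b), every such policy satisfies $\sum_i\nu_i(\xi)/\nu_i^{\mathrm u}\le1+\varepsilon$.*

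Taking equal fractions, the supremum over $L$ and the prompts of the best common slowdown is exactly $\sqrt B$. It is exactly $B$ when both the policy and the oracle use uniform schedules.

The converses also apply to learning algorithms in a batch. Suppose that $B$ prompts share each round's schedule and cost, over a fixed number of rounds. The expected tokens and time per round then equal those of one policy, namely the average law of the chosen schedules. Feedback therefore cannot enlarge either region.

### 4.2 One Schedule for All Prompts

When the prompts are unknown, we use the *harmonic schedule* $\mathbf h_n$, with entries
$$s_j=\frac1{\Lambda_n(j-\frac12)}\quad(1\le j\le n),\qquad \Lambda_n=\sum_{j=1}^n\frac1{j-\frac12}=\ln n+O(1).$$
Since $\Lambda_n\ge2$, all entries lie in $[0,1]$. The drafting time equals that of one verification.

**Theorem 4.2.** *Under Assumptions 3.2 and 3.3, the following hold for $L\ge4$, with absolute implied constants.*

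*(a) On every prompt, $\mathbf h_L$ has slowdown at most $\sqrt{(\ln L)/\pi}+O(1)$.*

*(b) There is a workload of linear prompts on which every policy takes at least $\sqrt{(\ln L)/\pi}-O(1)$ times the oracle's total wall time.*

*(c) Restrict both the policy and the oracle to the $K$ sizes $\{1/K,2/K,\dots,1\}$, and let $N=\min\{K,L\}\to\infty$. The optimal worst-case slowdown is then $(1+o(1))\sqrt{(\ln N)/\pi}$.*

Part (a) bounds the gain over $\mathbf h_L$ of every algorithm that selects the drafter and the length before each round. Part (b) holds even for a policy tuned to the workload.

The square root requires both non-uniform schedules and diminishing returns.

**Proposition 4.3.** *Under Assumption 3.2, the optimal worst-case slowdown as $L\to\infty$ is:*

*(a) $\Theta(L^{1/3})$ for a single uniform schedule, under Assumption 3.3;*

*(b) $\Theta(\ln L)$ for policies on uniform schedules, under Assumption 3.3;*

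*(c) at least $(\ln L)/8$ for arbitrary policies, if $\alpha$ is only required to be nondecreasing.*

*Parts (a) and (b) hold against either $\nu^*$ or $\nu^{\mathrm u}$.*

## 5 Conclusion

In the single-peak model at a fixed draft length, knowing the prompt is worth a factor of at most $\rho_L<2$, and this is exact. In the token-level model, adapting the length as well can gain polynomially over any fixed uniform schedule. One fixed harmonic schedule reduces that gain to $\sqrt{(\ln L)/\pi}+O(1)$, which is optimal up to the additive constant.

**Limitations and Further Directions.** Our results are theoretical, and only Theorem 3.1 is stated in exactly the model of Huang et al. Section 4 assumes that switching drafters is free and that verification time does not grow with the draft. Its lower bounds use long drafts and very cheap drafters, so they do not predict measurements at $L=4$. Draft trees, intermediate verification and confidence-based stopping are outside the model. Whether they lower the optimal slowdown is not addressed here.

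## References

- A. Bozorgkhoo and I. Molybog. Speculative decoding scaling laws (SDSL): Throughput optimization made simple. arXiv:2603.11053, 2026.
- Z. Chen, X. Yang, J. Lin, C. Sun, K. C.-C. Chang and J. Huang. Cascade speculative drafting for even faster LLM inference. *NeurIPS*, 2024.
- T. M. Cover. Broadcast channels. *IEEE Transactions on Information Theory*, 18, 1972.
- S. Gandhi and C. Kozyrakis. Cadence: Regulating the speculation externality in LLM serving. arXiv:2612.04294, 2026.
- Y. Hou et al. BanditSpec: Adaptive speculative decoding via bandit algorithms. *ICML*, 2025.
- Y. Huang, X. Li, Y. Hou, F. Zhang, J. Pan and V. Y. F. Tan. SP²EC: Adaptive self-speculative decoding for vision-language models. arXiv:2610.18735, 2026.
- T. Kim, H. Jung and S.-Y. Yun. Multi-drafter speculative decoding with alignment feedback. arXiv:2604.05417, 2026.
- K. Knopp. Über Reihen mit positiven Gliedern. *Journal of the London Mathematical Society*, 3, 1928.
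- Y. Leviathan, M. Kalman and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.
- H. Liu, J. Huang, Z. Jia, Y. Park and Y.-X. Wang. Not-a-Bandit: Provably no-regret drafter selection in speculative decoding for LLMs. *ICLR*, 2026.
- M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47, 1993.

## Appendix A: Proofs of Main Results

The lemmas used here are stated and proved in Appendix B.

### A.1 Proof of Theorem 3.1

Scale time so that $c_1=1$, and write costs as $1+u$. Interpolate the means linearly to obtain a nondecreasing concave function $\mu(u)$ on $[0,c_K-1]$. The mixture of adjacent arms with mean cost $1+u$ has speed $\nu(u)=\mu(u)/(1+u)$. Let $u_0=\rho_L-1=(q-1)/(q+1)$, and note that $Lu_0=(q-1)^2$.

**Step 1: Upper bound.** Let $v=\min\{u_0,c_K-1\}$, and consider an arm of cost $1+y$. If $y\le v$, monotonicity gives $\nu(y)/\nu(v)\le1+v\le\rho_L$.

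If $y>v$, then $v=u_0$, and concavity gives $\mu(v)\ge1+(\mu(y)-1)v/y$. The function $t\mapsto(1+t)/(1+tv/y)$ is increasing, and $\mu(y)-1\le L$. Using this and then Cauchy–Schwarz,
$$\frac{\nu(y)}{\nu(v)}\le\frac{(1+v)(L+1)}{(1+y)(1+Lv/y)}\le\frac{(1+v)(L+1)}{(1+\sqrt{Lv})^2}=\rho_L .$$

**Step 2: Lower bound.** Space the costs equally from $1$ to $q$. Take the prompts $\mu(u)=1$ and $\mu(u)=1+(q+1)u$. Both have values in $[1,L+1]$, and their optimal speeds are $1$ and $q$. Since both are affine, any policy with mean cost $1+u$ has slowdowns
$$f(u)=1+u,\qquad g(u)=\frac{q(1+u)}{1+(q+1)u}.$$
The sum $f+g$ is convex, $f'(u_0)=1=-g'(u_0)$, and $f(u_0)=g(u_0)=\rho_L$. Give the prompts output lengths in the ratio $1:q$, so that the oracle spends equal time on them. The ratio of total wall times is $(f(u)+g(u))/2\ge\rho_L$. ∎

### A.2 Proof of Theorem 4.1

**Step 1: Achievability.** The choice of $T$ ensures $0<\theta_i\le1$. Raising entries or appending positions cannot decrease $\mu$. By Lemma B.1, the returned schedule therefore satisfies
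$$\mathbb E\mu_i\ge\theta_i(1+x_i)\nu_i^*=\varphi_iT\nu_i^*,\qquad \mathbb Ex\le\sum_i\theta_i^2x_i .$$
It remains to show that $1+\mathbb Ex\le T$. Since $x_i/(1+x_i)^2\le1/4$, we have $\theta_i^2x_i\le\varphi_i^2T^2/4$. If $T=2$, this gives $\mathbb Ex\le1$.

If $T<2$, some $k$ has $\theta_k=1$ and $1+x_k=\varphi_kT$. Then
$$1+\mathbb Ex\le\varphi_kT+(1-\varphi_k^2)\frac{T^2}4\le T\Big(\varphi_k+\frac{1-\varphi_k^2}2\Big)=T\Big(1-\frac{(1-\varphi_k)^2}2\Big)\le T .$$

**Step 2: Converse.** Fix an integer $M\ge\max\{2,8B/\varepsilon\}$ and let $L\ge M^{2B}$. Take the linear prompts with $\sqrt{a_i}=M^{2i-1}$, and the disjoint blocks of positions $J_i=(M^{2i-2},M^{2i}]$.

Split $\mu_i=\sum_jA_j$ into the terms before, inside and after $J_i$. The first part is at most $1+M^{2i-2}\le2\sqrt{a_i}/M$. Lemma B.3(ii) bounds the other two parts, and gives
$$\mu_i(\mathbf s)\le\sqrt{a_i}\,\Bigg(\sqrt{\frac12\sum_{j\in J_i}s_j}+\frac{2(1+x)}M\Bigg).$$
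Let $X=\mathbb E_\xi x$ and $X_i=\mathbb E_\xi\sum_{j\in J_i}s_j$, so that $\sum_iX_i\le X$. Jensen's inequality and Lemma B.3(i) yield
$$\frac{\nu_i(\xi)}{\nu_i^*}\le\frac{2\sqrt{X_i}}{1+X}+\frac{4\sqrt2}M .$$
The Euclidean norm of this vector is at most $2\sqrt X/(1+X)+4\sqrt{2B}/M\le1+\varepsilon$.

**Step 3: Uniform schedules.** Let $y_i$ be the drafting time of the best uniform schedule for prompt $i$. Play that schedule with probability proportional to $\varphi_i/(1+y_i)$. Prompt $i$ then has speed at least $\varphi_i\nu_i^{\mathrm u}/\sum_k\varphi_k\ge\varphi_i\nu_i^{\mathrm u}$.

For the converse, take the prompts of Step 2 and a uniform schedule of length $\ell$. If $\ell\notin J_i$, Lemma B.3(iii) gives
$$\nu_i\le1+\sqrt{a_i}/M\le2\sqrt{a_i}/M\le8\nu_i^{\mathrm u}/M .$$
At most one block contains $\ell$, so $\sum_i\nu_i/\nu_i^{\mathrm u}\le1+8B/M\le1+\varepsilon$. Averaging extends this to policies. ∎

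### A.3 Proof of Theorem 4.2

**Step 1: The harmonic schedule.** Write $\Lambda=\Lambda_n$, and suppose that some schedule has speed $S>1$. Take $a$ and $b$ from Lemma B.2 with $\beta=\Lambda^{-1/2}$, and set $\sigma^2=a/\Lambda$. On $\mathbf h_n$,
$$-\ln\alpha(s_j)\le\frac1{r(s_j)}\le\max\Big\{\frac1b,\frac{j-\frac12}{\sigma^2}\Big\}\le\int_{j-1}^j\max\Big\{\frac1b,\frac t{\sigma^2}\Big\}\,dt,$$
where the last step uses convexity of the integrand. Summing and applying (3) from Appendix B gives
$$-\ln A_j\le\frac{j^2}{2\sigma^2}+\frac{\sigma^2}{2b^2}.$$
Consequently,
$$\mu(\mathbf h_n)\ge e^{-\sigma^2/(2b^2)}\int_0^{n+1}e^{-t^2/(2\sigma^2)}dt\ge e^{-\sigma^2/(2b^2)}\,\sigma\sqrt{\frac\pi2}\,\Big(1-e^{-(n+1)^2/(2\sigma^2)}\Big).$$
Substituting $a$ and $b$, and using $\sigma^2\le8S^2/\Lambda$, we obtain
$$\frac{2S}{\mu(\mathbf h_n)}\le\sqrt{\frac\Lambda\pi}\cdot\sqrt{\frac S{(S-1)(1-\Lambda^{-1/2})}}\cdot\frac{\exp\big(\frac S{(S-1)\sqrt\Lambda}\big)}{1-\exp\big(-\frac{\Lambda(n+1)^2}{16S^2}\big)}.\tag{1}$$

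For (a), take $n=L$ and $S=\nu^*\le L+1$. The slowdown is $2S/\mu(\mathbf h_L)$. If $S\le\frac12\sqrt{\Lambda/\pi}$, it is at most $\sqrt{\Lambda/\pi}$ because $\mu\ge1$. Otherwise, for large $L$, the last two factors in (1) are $1+O(\Lambda^{-1/2})$, uniformly in $S$. For bounded $L$, the slowdown is at most $2(L+1)=O(1)$.

**Step 2: The hard workload.** Give the linear prompts $a\in[1,L^2/2]$ the token density $(\nu_a^*)^2a^{-3/2}$. By Lemma B.3(i), the oracle's total time is
$$W^*=\int_1^{L^2/2}\nu_a^*\,a^{-3/2}da\ge\frac{\ln(L^2/2)}{\sqrt8}.$$
A policy $\xi$ has total time $W=\int(\nu_a^*)^2\nu_a(\xi)^{-1}a^{-3/2}da$, over the same range. Cauchy–Schwarz gives $W\int\nu_a(\xi)a^{-3/2}da\ge(W^*)^2$. By Lemma B.4 with $n=L$,
$$\frac W{W^*}\ge\frac{\ln(L^2/2)/\sqrt8}{\sqrt{(\pi/2)\ln L}+O(1)}=\sqrt{\frac{\ln L}\pi}-O(1).$$

**Step 3: Finitely many drafters.** A schedule on the grid has $\ell\le\min\{L,Kx\}$, so the best grid speed $S$ is at most $N+1$. Let $n=\lceil N/(\ln N)^{1/4}\rceil$, and round the entries of $\mathbf h_n$ up to the grid. This does not decrease $\mu$, and the round takes time at most $2+n/K=2+o(1)$. Moreover, $\Lambda_n\sim\ln N$ and $\Lambda_n(n+1)^2/S^2\to\infty$ uniformly. The two cases of Step 1 now give the upper bound in (c).

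For the lower bound, take $a\in[1,N^2/\ln N]$. The schedule in Lemma B.3(i) has length at most $\sqrt{2a}=o(N)$. After rounding up, its speed is at least $(1-o(1))\sqrt{a/8}$. Repeating Step 2 on this range, with $n=N$ in Lemma B.4, completes the proof. ∎

### A.4 Proof of Proposition 4.3

**Step 1: Upper bounds.** Let $S=\nu^*$. Lemma B.2 with $\beta=1/2$ gives $r(s)\ge(S-1)\min\{1,4Ss\}$, which also holds trivially if $S=1$. Hence $1+r(s)\ge\min\{S,S^2s\}$.

For $1\le k\le L+1$, let $\mathbf u_k$ be the uniform schedule of length $k-1$ and size $1/k$. It takes time at most $2$. By (4) from Appendix B,
$$\mu(\mathbf u_k)\ge\tfrac12\min\{k,S,S^2/k\}.$$

For (a), take $k=\lceil L^{2/3}\rceil$. The slowdown is at most $2\sqrt k$ if $S\le\sqrt k$, since $\mu\ge1$. It is at most $4\sqrt k$ if $\sqrt k<S\le k$, and at most $4(L+1)/k$ if $S>k$.

For (b), choose $k$ uniformly among the powers of two in $[1,L+1]$. One of them lies in $(S/2,S]$ and gives $\mu\ge S/4$. The slowdown is thus at most $8(1+\log_2(L+1))$.

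**Step 2: Lower bounds.** We use Lemma B.3(iii). For a uniform schedule of length $\ell$, take $a=L^2$ if $\ell\le L^{2/3}$, and $a=L^{2/3}$ otherwise. In both cases $\nu_a^{\mathrm u}/\nu_a\ge L^{1/3}/8$.

Every uniform schedule, and hence every policy on them, also satisfies
$$\int_1^{L^2}\nu_a\,a^{-3/2}da\le6,\qquad\text{whereas}\qquad\int_1^{L^2}\nu_a^{\mathrm u}\,a^{-3/2}da\ge\frac{\ln L}2 .$$
Some $a$ therefore has $\nu_a^{\mathrm u}/\nu_a\ge(\ln L)/12$.

**Step 3: Without diminishing returns.** For $t\in[1/L,1]$, let $\alpha_t$ equal $0$ on $[0,t/2]$ and $1-1/(2L)$ on $[t,1]$, and be affine in between. Drafting $\lfloor1/t\rfloor$ tokens of size $t$ gives $\nu_t^*\ge1/(4t)$, so $\int\nu_t^*\,dt\ge(\ln L)/4$.

Every schedule has $\mu_t\le1+\#\{j:s_j>t/2\}$, so $\int\mu_t\,dt\le1+2x$. Hence $\int\nu_t(\xi)\,dt\le2$ for every policy, which proves (c). ∎

## Appendix B: Technical Lemmas

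We use three elementary facts. By the definition of $r$,
$$A_j=r(s_j)\,(A_{j-1}-A_j).\tag{2}$$
For $b,D,t>0$,
$$\int_0^t\max\{b,Dz\}\,dz\le\frac{Dt^2}2+\int_0^\infty(b-Dz)_+\,dz=\frac{Dt^2}2+\frac{b^2}{2D}.\tag{3}$$
Finally, with $m=1+r=1/(1-\alpha)$,
$$\sum_{j<k}\alpha^j=m\big(1-(1-1/m)^k\big)\ge m(1-e^{-k/m})\ge\tfrac12\min\{k,m\}.\tag{4}$$

**Proof of Lemma 3.4.** As $\ell\to\infty$, the functions in Assumption 3.3 converge pointwise to $1+r$. This proves one direction.

Conversely, $\sum_{j\le\ell}\alpha^j=mf(1/m)$ for the concave function $f(z)=1-(1-z)^{\ell+1}$ on $[0,1]$. This expression is nondecreasing in $m$, and it is concave in $m$ because it is a perspective of $f$. Composing it with the nondecreasing concave function $m(s)$ proves the other direction. ∎

**Lemma B.1 (Thinning).** *Let $\theta\in(0,1]$. Form $\mathbf s'$ by keeping each entry of $\mathbf s$ independently with probability $\theta$ and multiplying the kept entries by $\theta$. Under Assumption 3.3,*
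$$\mathbb Ex(\mathbf s')=\theta^2x(\mathbf s),\qquad\mathbb E\mu(\mathbf s')\ge\theta\mu(\mathbf s).$$

*Proof.* The first claim is immediate. Since $m$ is concave and positive, $m(\theta s)\ge\theta m(s)$. Let $Z_j$ indicate that entry $j$ is kept, and set
$$A_j'=\prod_{i\le j}\Big(1-\frac{Z_i}{m(\theta s_i)}\Big).$$
By independence, $\mathbb EA_j'=\prod_{i\le j}(1-\theta/m(\theta s_i))\ge A_j$.

The round outputs one token for each kept position that verification reaches, and one more if nothing is rejected. Thus $\mu(\mathbf s')=\sum_{j=1}^{\ell}Z_jA_{j-1}'+A_\ell'$. Since $Z_j$ is independent of $A_{j-1}'$, the expectation is at least $\theta\sum_{j<\ell}A_j+A_\ell\ge\theta\mu(\mathbf s)$. ∎

**Lemma B.2 (High Speed Forces High Odds).** *Suppose that Assumption 3.3 holds and that some schedule has speed $S>1$. For $\beta\in(0,1)$, let*
$$a=8S(S-1)(1-\beta),\qquad b=2(S-1)\sqrt{\beta(1-\beta)}.$$
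*Then $r(s)\ge\min\{b,as\}$ for all $s\in[0,1]$.*

*Proof.* It suffices to find $s_0$ with $r(s_0)\ge\max\{b,as_0\}$. Indeed, monotonicity then gives $r(s)\ge b$ for $s\ge s_0$, and concavity gives $r(s)\ge as$ for $s<s_0$.

Suppose instead that $r(s)<\max\{b,as\}$ for all $s$. The schedule of speed $S$ satisfies
$$S-1=\sum_{j=1}^{\ell}(A_j-Ss_j).$$
Let $d_j=A_{j-1}-A_j$ and $D=a/(4S)$. Consider a positive summand. It has $A_j>0$, and so $d_j>0$ by (2).

- If $r(s_j)<b$, then (2) gives $A_j-Ss_j<bd_j$.
- Otherwise $r(s_j)<as_j$, so $s_j>A_j/(ad_j)$. Since $1-1/t\le t/4$ for $t>0$,
$$A_j-Ss_j<A_j\Big(1-\frac S{ad_j}\Big)\le DA_jd_j .$$

At least one summand is positive because $S>1$. The intervals $(A_j,A_{j-1}]$ are disjoint subsets of $[0,1]$. Hence, by (3),
$$S-1<\sum_jd_j\max\{b,DA_j\}\le\int_0^1\max\{b,Dz\}\,dz\le\frac D2+\frac{b^2}{2D}=S-1,$$
a contradiction. ∎

**Lemma B.3 (Linear Prompts).** *Let $r(s)=as$, and set $s_j=A_j=0$ for $j>\ell$.*

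*(i) If $1\le a\le L^2/2$, some schedule of length at most $\sqrt{2a}$ has speed at least $\sqrt{a/8}$.*

*(ii) For every schedule, every set $J$ of positive integers and every integer $n\ge1$,*
$$\sum_{j\in J}A_j\le\sqrt{\frac a2\sum_{j\in J}s_j},\qquad\sum_{j>n}A_j\le\frac{ax}{2n}.$$

*(iii) A uniform schedule of length $\ell$ has speed at most $1+\min\{\ell,a/\ell\}$, read as $1$ if $\ell=0$. If $1\le a\le L^2$, then $\nu_a^{\mathrm u}\ge\sqrt a/4$.*

*Proof.* (i) Let $k=\lfloor\sqrt{2a}\rfloor$ and $s_j=(k-j)/a\in[0,1]$ for $1\le j<k$. Then $A_j=1-j/k$, so $\mu=(k+1)/2\ge\sqrt{a/2}$. Also $x=k(k-1)/(2a)\le1$.

(ii) By (2) and $A_j\le A_{j-1}$,
$$A_j^2=as_jA_j(A_{j-1}-A_j)\le\frac{as_j}2\,(A_{j-1}^2-A_j^2).$$
Cauchy–Schwarz and telescoping give the first bound. They also give $\sum_{j>n}A_j\le A_n\sqrt{ax/2}$. The first bound with $J=\{1,\dots,n\}$ gives $nA_n\le\sqrt{ax/2}$, and the second bound follows.

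(iii) A uniform schedule with $\ell\ge1$ has size $s=x/\ell$ and satisfies $\mu\le1+\min\{\ell,as\}$. Dividing by $1+x$ proves the first claim. For the second, take $\ell=\lfloor\sqrt a\rfloor$ and $s=1/\sqrt a$. Then $x\le1$, and (4) gives $\mu\ge\sqrt a/2$. ∎

**Lemma B.4 (A Hardy-Type Inequality).** *For every integer $n\ge4$ and every policy $\xi$, with no restriction on $L$,*
$$\int_1^{n^2}\nu_a(\xi)\,a^{-3/2}da\le\sqrt{\frac\pi2\ln n}+O(1).$$

*Proof.* By averaging, it suffices to treat one schedule. We may assume that its entries are positive, since cutting it at its first zero does not lower any $\nu_a$.

Let $E_1,E_2,\dots$ be independent exponential variables with mean one. For $4\le j\le\min\{\ell,n\}$, define
$$G_j=\sum_{i\le j}E_i/s_i,\qquad Y_j=\sum_{i\le j}iE_i,\qquad R_j=\sum_{i\le j}i^2s_i .$$
On the linear prompt $a$, we have $A_j(a)=\prod_{i\le j}(1+1/(as_i))^{-1}=\mathbb Ee^{-G_j/a}$. By Tonelli's theorem and Jensen's inequality,
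$$I_j:=\int_0^\infty A_j(a)\,a^{-3/2}da=\sqrt\pi\,\mathbb E[G_j^{-1/2}]\le\sqrt{\pi\,\mathbb E[1/G_j]}.$$

Cauchy–Schwarz gives $Y_j^2\le G_j\sum_{i\le j}i^2s_iE_i$. With the other variables fixed, $Y_j^{-2}$ decreases in $E_i$, so Chebyshev's association inequality gives $\mathbb E[E_iY_j^{-2}]\le\mathbb E[Y_j^{-2}]$. Hence
$$\mathbb E[1/G_j]\le R_j\,\mathbb E[Y_j^{-2}].$$
Since $1+it\ge(1+jt)^{i/j}$ for $i\le j$ and $t\ge0$,
$$\mathbb E[Y_j^{-2}]=\int_0^\infty\frac{t\,dt}{\prod_{i\le j}(1+it)}\le\int_0^\infty\frac{t\,dt}{(1+jt)^{(j+1)/2}}=\frac4{j^2(j-1)(j-3)}=:v_j .$$

Let $w_j=j^{-2}-(j+1)^{-2}$. Exchanging the order of summation shows that $\sum_jw_jR_j\le x$. Applying Cauchy–Schwarz to $\sum_j\sqrt{v_jR_j}$ now gives $\sum_jI_j\le\sqrt{\pi x\Gamma_n}$, where
$$\Gamma_n=\sum_{j=4}^n\frac{v_j}{w_j}=\sum_{j=4}^n\frac{4(j+1)^2}{(2j+1)(j-1)(j-3)}=2\ln n+O(1).$$

It remains to bound the other terms of $\int_1^{n^2}\mu_a\,a^{-3/2}da$. The four terms with $j\le3$ contribute at most $8$. By Lemma B.3(ii), the terms with $j>n$ contribute at most $\frac x{2n}\int_1^{n^2}a^{-1/2}da\le x$. Therefore
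$$\int_1^{n^2}\nu_a\,a^{-3/2}da\le\frac{8+x+\sqrt{\pi x\Gamma_n}}{1+x}\le8+\frac12\sqrt{\pi\Gamma_n}=\sqrt{\frac\pi2\ln n}+O(1).\qquad∎$$
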